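# Worst-Case Limits of Removing Raster Artifacts with the Probe's Diffraction Pattern in Blind Ptychography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind ptychography, a raster scan with step $D$ determines probe and image at best up to a $D$-periodic factor. Chang, Enfedaque and Marchesini proposed to remove this factor by also fitting the diffraction pattern of the probe alone. They gave a convergent ADMM for this model, without a rate. We study its worst case for square scans with periodic boundary and probe width $\kappa D$, for any integer $\kappa\ge4$.

Consider noiseless data, a nowhere vanishing probe, almost any image, inactive amplitude bounds, large enough penalties and a start near the truth. If the extra pattern determines the periodic factor locally, the error after $k$ exact ADMM iterations is $O(k^{-9^{-D^2}})$. For every multiple $D\ge24$ of $12$, we construct a probe whose pattern determines the factor up to a constant phase, and for which almost every such start gives an error of exact order $k^{-1/(2\mu-2)}$, with $\mu=2^{D^2/48}$. For these $D$ the worst-case exponent is therefore $2^{-\Theta(D^2)}$.

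Using isolated samples, we also show that the surviving artifacts can form finitely many copies of any compact real algebraic set. Deciding whether the model has an exact fit is $\exists\mathbb R$-complete, and fitting it to inverse polynomial accuracy is NP-hard, even when an exact fit of the scan data is supplied.

**Key words.** Blind ptychography; raster grid pathology; ADMM; Łojasiewicz exponent; lower bounds

**AMS subject classifications.** 78A46, 90C26, 14P10, 68Q17

## 1. Introduction

Ptychography forms an image from the diffraction patterns recorded while a localized probe moves across a sample. We use the following discrete setting throughout. Fix integers $D\ge2$, $\kappa\ge4$ and $L\ge\kappa+4$, and put $M=\kappa D$, $N=LD$. The probe $\omega$ is a complex function on $\Omega=\{0,\dots,M-1\}^2$, and the image $u$ is a complex function on $\mathbb Z_N^2$. For a frame $j\in\mathbb Z_L^2$, set
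$$(\mathcal S_ju)(t)=u(t+Dj),\qquad \mathcal A_j(\omega,u)=\mathcal F(\omega\,\mathcal S_ju).$$
Here $\mathcal F$ is the unitary Fourier transform on $\mathbb Z_M^2$, and products and moduli are pointwise. Adjacent frames overlap by $1-1/\kappa\ge75\%$. The blind problem is to solve
$$|\mathcal A(\omega,u)|^2=f \tag{1.1}$$
for both $\omega$ and $u$.

Let $\mathscr P$ be the space of functions with period $D$ in both coordinates, and let $\mathbb T\subset\mathscr P$ be the unimodular constants. If $(\omega^\star,u^\star)$ solves (1.1), so does every point of its *raster orbit*
$$\mathscr O=\{(p\,\omega^\star,\ e^{\mathrm i\theta}u^\star/p):\ p\in\mathscr P\text{ nowhere zero},\ \theta\in\mathbb R\}.$$
This is the raster grid pathology [25]. Chang, Enfedaque and Marchesini [7] fit (1.1) in their Model I. Their Model II also fits the pattern $\mathbf c=|\mathcal F\omega^\star|$, recorded with the sample removed, in order to determine $p$. Such data had earlier been used as a constraint [21].

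### 1.1. State-of-the-art results

**Ambiguities.** Fannjiang [11] classified the raster ambiguities when the exit waves are known up to phases, and removed them by perturbing the scan. Uniqueness theorems for random probes and for generic one-dimensional signals appear in [12, 3]. These results concern the scan data alone.

**Convergence.** For large penalties and under an overlap condition, the ADMMs of [7] converge to stationary points. For a known probe, Fannjiang and Zhang [13] express the local linear rate of Douglas–Rachford splitting through a spectral gap. For the blind problem, Melnyk [22] gives sublinear bounds on the gradient norm along gradient methods. Barnett et al. [2] relate ill-conditioning in classical phase retrieval to nontransversal intersections.

Outside imaging, Chao et al. [8] prove an $o(1/k)$ rate for the Lagrangian values of multiaffine ADMM with strongly convex objectives. Chen et al. [9] prove a $k^{-1/2}$ lower bound for the KKT residual of convex ADMM at a prescribed horizon.

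**Complexity.** Phase retrieval is NP-hard for certain real measurement ensembles [14]. Those ensembles do not have the structure (1.1).

### 1.2. Motivations and contributions

In the experiments of [7], Model II removes the artifacts and its ADMM needs fewer iterations than the one for Model I. One might therefore hope to add a useful rate, a uniqueness theorem or a global guarantee to the convergence theorem. We prove limits on all three, for every $\kappa\ge4$.

- For noiseless data, nowhere vanishing probes, almost every image and large penalties (Assumption 1), the ADMM for Model I converges locally linearly to the raster orbit. For Model II, among probes whose pattern determines $p$ locally, the worst local rate is $k^{-2^{-\Theta(D^2)}}$ as $D$ runs through multiples of $12$ (Theorems 1 and 2). The lower bound holds on a fixed instance, from almost every nearby start.
- For isolated samples, the exact solutions of Model II can form, modulo global phases, finitely many copies of any compact real algebraic set (Theorem 3).
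- Exact solvability of Model II is $\exists\mathbb R$-complete, and approximation to inverse polynomial accuracy is NP-hard, even given an exact solution of Model I (Theorem 3).

We know of no earlier rate lower bound, universality theorem or hardness theorem for this model.

Several ingredients are borrowed. Repeated squaring is the classical extremal example for Łojasiewicz inequalities [20]. Upper rates from Łojasiewicz exponents follow [1, 5]. Universality and $\exists\mathbb R$-hardness are imported from planar linkages [19, 23]. The new work is to realize these systems inside one diffraction pattern, to control the scan data, and to show that the ADMM attains the slow rate.

Section 2 describes the models and section 3 the algorithms. Rates are treated in section 4 and hardness in section 5. Section 6 concludes, and the appendices prove the lemmas.

## 2. Models

Fix $\varepsilon>0$. The two metrics of [7], normalized to have minimum zero, are
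$$\mathcal B(g,f)=\tfrac12\big\|\sqrt{g+\varepsilon}-\sqrt{f+\varepsilon}\big\|^2\quad\text{and}\quad \mathcal B(g,f)=\tfrac12\sum\Big(g-f-(f+\varepsilon)\log\frac{g+\varepsilon}{f+\varepsilon}\Big).$$
All results hold for either one. With $\tau>0$, the models minimize
$$\Phi_{\rm I}=\mathcal B(|\mathcal A(\omega,u)|^2,f),\qquad \Phi_{\rm II}=\Phi_{\rm I}+\tau\,\mathcal B(|\mathcal F\omega|^2,\mathbf c^2),$$
subject to $\|\omega\|_\infty\le C_\omega$ and $\|u\|_\infty\le C_u$.

Derivatives and dimensions are real unless stated otherwise. Constants in $\lesssim$ and $\asymp$ may depend on the instance and the parameters. For $g$ near $f$ we have $\mathcal B(g,f)\asymp\|g-f\|^2$.

**Definition 1.** A nowhere vanishing pair $(\omega^\star,u^\star)$ is *regular* if the kernel of the differential of $|\mathcal A|^2$ there is the tangent space of $\mathscr O$.

Near a regular pair with noiseless data,
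$$\Phi_{\rm I}(\omega,u)\asymp\operatorname{dist}((\omega,u),\mathscr O)^2. \tag{2.1}$$

**Lemma 2.1.** *For every nowhere vanishing probe $\omega^\star$, the pair $(\omega^\star,u^\star)$ is regular for almost every $u^\star$.*

The proof is in Appendix A. The effect of the extra pattern on the orbit is described by the quadratic map
$$Q(p)=|\mathcal F(p\,\omega^\star)|^2-\mathbf c^2,\qquad p\in\mathscr P.$$
It vanishes on $\mathbb T$, so $\ker Q'(1)\supseteq\mathrm i\mathbb R$.

**Definition 2.** The probe is *locally identifying* if all zeros of $Q$ near $1$ lie in $\mathbb T$.

To construct probes, put $\chi_m(t)=e^{2\pi\mathrm i\,m\cdot t/M}$ and write $p=\sum_{q\in\mathbb Z_D^2}x(q)\chi_{\kappa q}$. A *filter* is an operator $(\mathsf hx)(q)=\sum_vh(v)x(q+v)$ on functions on $\mathbb Z_D^2$. It multiplies $p$ by its *symbol* $\sum_vh(v)\chi_{-\kappa v}$.

Given filters $\mathsf h_\ell$ with symbols $g_\ell$, indexed by $\ell\in\{0,\dots,\kappa-1\}^2$, the probe $\omega_0=\sum_\ell\chi_\ell g_\ell$ satisfies
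$$\mathcal F(p\,\omega_0)(\ell+\kappa q)=M\,(\mathsf h_\ell x)(q). \tag{2.2}$$
Thus one pattern of the probe interleaves $\kappa^2$ coded diffraction patterns [6] of the artifact. If $\mathsf h_0$ is the identity and the other filters are scaled to be small, $\omega_0$ vanishes nowhere.

## 3. Algorithms

We write Algorithms 1 and 2 of [7] in one rescaled form. For Algorithm 2, with penalties $\beta_1,\beta_2$, let
$$\mathcal W(\omega,u)=\big(\sqrt{\beta_1}\,\mathcal A(\omega,u),\ \sqrt{\beta_2}\,\mathcal F\omega\big),\qquad H(Z)=\mathcal B\Big(\frac{|Z_1|^2}{\beta_1},f\Big)+\tau\,\mathcal B\Big(\frac{|Z_2|^2}{\beta_2},\mathbf c^2\Big).$$
For Algorithm 1, omit the second components. The objective is $\Phi=H\circ\mathcal W$, and the augmented Lagrangian is
$$\Upsilon(\omega,u,Z,\Lambda)=H(Z)+\Re\langle\Lambda,Z-\mathcal W(\omega,u)\rangle+\tfrac12\|Z-\mathcal W(\omega,u)\|^2.$$
From a start $(\omega^0,u^0)$, with $Z^0=\mathcal W(\omega^0,u^0)$ and $\Lambda^0=0$, one iterates
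$$\begin{aligned}
\omega^{k+1}&=\arg\min_{\|\omega\|_\infty\le C_\omega}\Upsilon(\omega,u^k,Z^k,\Lambda^k)+\tfrac12\|\omega-\omega^k\|_{M_1}^2,\\
u^{k+1}&=\arg\min_{\|u\|_\infty\le C_u}\Upsilon(\omega^{k+1},u,Z^k,\Lambda^k)+\tfrac12\|u-u^k\|_{M_2}^2,\\
Z^{k+1}&=\arg\min_Z\Upsilon(\omega^{k+1},u^{k+1},Z,\Lambda^k),\\
\Lambda^{k+1}&=\Lambda^k+Z^{k+1}-\mathcal W(\omega^{k+1},u^{k+1}).
\end{aligned}$$

**Assumption 1.** The data are noiseless and come from a regular pair with $\|\omega^\star\|_\infty<C_\omega$ and $\|u^\star\|_\infty<C_u$. The penalties satisfy $\beta_1\ge2$ and $\beta_2\ge2\tau$. The matrices $M_1,M_2$ are fixed, diagonal and positive semidefinite, possibly zero. Subproblems are solved exactly.

This includes all large penalties, the regime of the theorems in [7]. It does not include the smaller penalties of the experiments there.

The last two updates give $\Lambda^k=-\nabla H(Z^k)$ for $k\ge1$. As in [7, 24], we use this to eliminate the multiplier. Put
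$$Y=(\omega,u,Z),\qquad E(Y)=\Upsilon(Y,-\nabla H(Z)),\qquad Y^\star=(\omega^\star,u^\star,\mathcal W(\omega^\star,u^\star)).$$

**Lemma 3.1.** *Under Assumption 1, the following hold near $Y^\star$. The first iterate $Y^1=(\omega^0,u^0,Z^1)$ is analytic in the start. For $k\ge1$ we have $Y^{k+1}=\mathcal T(Y^k)$ with $\mathcal T$ analytic. Moreover*
$$E(Y)\asymp\Phi(\omega,u)+\|Z-\mathcal W(\omega,u)\|^2,\qquad E(Y^1)\asymp\Phi(\omega^0,u^0), \tag{3.1}$$
$$\|\mathcal TY-Y\|\lesssim\|\nabla E(Y)\|,\qquad E(Y)-E(\mathcal TY)\gtrsim\|\nabla E(Y)\|^2. \tag{3.2}$$

The proof is in Appendix B.

## 4. Convergence Analysis

We measure the error up to global phases:
$$\mathrm{err}_k=\min_{\theta,\theta'}\big(\|\omega^k-e^{\mathrm i\theta}\omega^\star\|+\|u^k-e^{\mathrm i\theta'}u^\star\|\big).$$
A *nearby start* is a start in a sufficiently small neighborhood of $(\omega^\star,u^\star)$. Bounds on the iterates refer to large $k$, and their constants may depend on the start.

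### 4.1. Convergence of Algorithm 1

**Proposition 1.** *Under Assumption 1, Algorithm 1 converges linearly to a point of $\mathscr O$ from every nearby start.*

*Proof.* By (2.1) and (3.1), $E$ is comparable to the squared distance to the manifold $\{(\omega,u)\in\mathscr O,\ Z=\mathcal W(\omega,u)\}$. Its Hessian is therefore positive definite on the normal spaces, and $\|\nabla E\|^2\asymp E$. By (3.2), $E$ decreases geometrically and the steps are $O(\sqrt E)$. So the iterates stay in the neighborhood and converge linearly. ∎

### 4.2. Convergence of Algorithm 2

For Algorithm 2, the rate is governed by $Q$.

**Lemma 4.1.** *Let Assumption 1 hold. Suppose that $\|Q(p)\|\gtrsim\operatorname{dist}(p,\mathbb T)^\mu$ near $p=1$, for an integer $\mu\ge2$.*

1. *From every nearby start, $\mathrm{err}_k\lesssim k^{-1/(2\mu-2)}$ and $\Phi_{\rm II}(\omega^k,u^k)\lesssim k^{-\mu/(\mu-1)}$.*
2. *If $\dim\ker Q'(1)\ge2$, then $\mathrm{err}_k\gtrsim k^{-1/2}$ from almost every nearby start.*
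3. *Suppose that $\dim\ker Q'(1)=2$, and that $\|Q(p_s)\|\lesssim|s|^\mu$ along an analytic curve with $p_0=1$ and $\dot p_0\notin\mathrm i\mathbb R$. Then $\mathrm{err}_k\gtrsim k^{-1/(2\mu-2)}$ from almost every nearby start.*

The proof is in Appendix C.

**Theorem 1.** *Under Assumption 1, if the probe is locally identifying, Algorithm 2 satisfies $\mathrm{err}_k\lesssim k^{-9^{-D^2}}$ from every nearby start.*

*Proof.* Gwoździewicz [18] proved that a polynomial $F$ of degree $d$ on $\mathbb R^n$ with an isolated zero at $0$ satisfies $|F(y)|\gtrsim\|y\|^{(d-1)^n+1}$ near $0$. Apply this to the quartic $\|Q\|^2$ on the hyperplane $\Im p(0)=0$, at $p=1$. Since $Q$ is invariant under $\mathbb T$, Lemma 4.1 applies with $2\mu=3^{2D^2-1}+1$. ∎

**Remark 4.1.** Sublinear convergence needs no elaborate probe. Suppose that $\mathcal F\omega^\star$ is real, or that its support is disjoint from one of its translates by $\kappa q$, as for a small aperture. Then $\ker Q'(1)$ contains $\mathrm i\chi_{\kappa q}$ for some $q\ne0$. Under Assumption 1, either arbitrarily small artifacts fit Model II exactly, or $\mathrm{err}_k\gtrsim k^{-1/2}$ from almost every nearby start.

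### 4.3. A probe with an exponentially small rate exponent

Let $D=4R$, where $R\ge6$ is a multiple of $3$, and put $r=R^2/3=D^2/48$. For $1\le n\le r$, write $n-1=\sigma R+\rho$ with $0\le\rho<R$. Define three sites of $\mathbb Z_D^2$ by
$$\mathsf a_n=(\rho,\,3\sigma+2+R),\qquad \mathsf b_n=(\rho,\,3\sigma),\qquad \mathsf c_n=(\rho,\,3\sigma+1),$$
except that $\mathsf c_r=\mathsf b_r+(2R,1)$. The set $S$ of these $R^2$ sites contains exactly one point of each coset of the subgroup $T=R\,\mathbb Z_D^2$.

Let $x^\star$ vanish off $S$, with
$$x^\star(\mathsf a_n)=8\cdot8^{-n},\qquad x^\star(\mathsf b_n)=(1-\mathrm i)8^{-n},\qquad x^\star(\mathsf c_n)=(1+\mathrm i)8^{-n},$$
except that $x^\star(\mathsf b_r)=2\cdot8^{-r}$. The coefficient $x^\star(\mathsf a_1)=1$ exceeds the sum of the moduli of the others. Hence the corresponding $p^\star\in\mathscr P$ vanishes nowhere.

We use fifteen filters, listed by their output at $q$:

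- **(F1)** $x(q)$;
- **(F2)** $\lambda x(q)+\sum_{v\in T}x(q+v)$, for $\lambda\in\{0,1,\mathrm i\}$;
- **(F3)** $x(q)+\lambda x(q+v)$, for $\lambda\in\{1,\mathrm i\}$ and $v$ among $(1,-1)$, $(1-R,2)$, $(1,R+2)$, $(1-R,R+5)$, $(2R,1)$;
- **(F4)** $x(q)+x(q+(0,1))+\frac14x(q+(0,R+2))$.

Since $15\le\kappa^2$, after scaling (F2)–(F4) they define a nowhere vanishing probe $\omega_0$ as in (2.2). Set $\omega^\star=p^\star\omega_0$.

Filters (F1) and (F2) leave only the phases on $S$ free. Filter (F4) squares a phase difference within each triple of sites, and (F3) passes the result to the next triple.

**Lemma 4.2.** *For this probe, $Q^{-1}(0)=\mathbb T$. The hypotheses on $Q$ in Lemma 4.1, including those of part 3, hold with $\mu=2^r$.*

The proof is in Appendix D. Lemmas 2.1, 4.1 and 4.2 together give the lower bound.

**Theorem 2.** *Let $D\ge24$ be a multiple of $12$, and let $\mu=2^{D^2/48}$. There is a nowhere vanishing probe $\omega^\star$ with the following properties.*

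1. *If $p\in\mathscr P$ and $|\mathcal F(p\,\omega^\star)|=|\mathcal F\omega^\star|$, then $p$ is a unimodular constant.*
2. *For almost every image and all parameters satisfying Assumption 1, Algorithm 2 satisfies*
$$\mathrm{err}_k\asymp k^{-1/(2\mu-2)}$$
*from almost every nearby start.*

For $D=24$ the rate is already $k^{-1/8190}$. On the same instances, Algorithm 1 reaches the raster orbit at a linear rate.

**Remark 4.2.** The objective is still $o(1/k)$, so it conceals the stall. Also, the pairs $(p_s\omega^\star,u^\star/p_s)$ have error $\asymp|s|$, leave $f$ unchanged, and change $\mathbf c^2$ by $O(|s|^\mu)$. At this probe, no reconstruction method can be Hölder stable in the intensities with an exponent above $2^{-D^2/48}$.

## 5. Universality and Hardness

A *phase system* consists of equations in unknowns $z_0,\dots,z_s\in\mathbb T$, with $s\ge1$, of the form
$$\Big|\sum_{n=0}^sa_{ln}z_n\Big|=b_l,\qquad 1\le l\le l_0, \tag{5.1}$$
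where $b_l\ge0$. By scaling, assume $\sum|a_{ln}|\le1$ and $\sum b_l\le1$. We encode any such system in Model II. Here $\kappa$ and $L$ are fixed, and $D$ is sufficiently large in terms of them.

### 5.1. The probe pattern

Put $q_n=n+(2s+1)n^2$, a Sidon sequence in the manner of [10]. The sum $q_n+q_{n'}$ determines $n+n'$ and $n^2+n'^2$, so all nonzero differences $q_{n'}-q_n$ are distinct. Take $D>\max(2q_s,l_0)$. With $w_0=1$ and $w_n=1/(4s)$ for $n\ge1$, define
$$p_z=\sum_nw_nz_n\chi_{\kappa(q_n,0)},\qquad (\mathsf hx)(q)=\frac1{4s}\sum_{l,n}\frac{a_{ln}}{w_n}\,x\big(q+(q_n,-l)\big).$$
Applied to the coefficients of $p_z$, this filter returns $\frac1{4s}\sum_na_{ln}z_n$ at the site $(0,l)$. Every other output has at most one nonzero term, so its modulus does not depend on $z$.

Let $g$ be the symbol of $\mathsf h$, so that $|g|\le1$. Put
$$\eta=D^{-5},\qquad \zeta=e^{2\pi\mathrm i/\kappa},\qquad \varsigma=(1-\zeta)(1-\zeta^2),\qquad \omega_0=1+\eta\,\bar\varsigma\,\chi_{(1,0)}+\eta^2\chi_{(0,1)}\,g.$$
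Let $\mathbf c$ be $|\mathcal F(p_{(1,\dots,1)}\omega_0)|$, with the entry at $(0,1)+\kappa(0,l)$ replaced by $M\eta^2b_l/(4s)$ for each $l$. By (2.2),
$$|\mathcal F(p\,\omega_0)|=\mathbf c\iff p=p_z\text{ for a solution }z\text{ of (5.1)}. \tag{5.2}$$

### 5.2. The sample

It remains to exclude solutions outside the raster orbit. Let $d=2D-1$ and $B=\{0,\dots,d\}^2$. Identify a function $\psi$ on $B$ with the polynomial $\sum_x\psi(x)\mathsf z_1^{x_1}\mathsf z_2^{x_2}$. Its *twin* is $\tilde\psi(x)=\overline{\psi((d,d)-x)}$, and the polynomial $\psi\tilde\psi$ lists its autocorrelation.

Reference pixels that enforce irreducibility go back to [15]. We need a stable version, and use the four-corner pattern
$$P=1+X_1+X_2-X_1X_2,\qquad X_i=\mathsf z_i^d.$$

**Lemma 5.1.** *There are absolute constants $\gamma,C>0$ with the following property. Let $\psi,\psi'$ be functions on $B$, and put $\delta=\|\psi'\tilde\psi'-\psi\tilde\psi\|_1$. If $\|\psi-P\|_1$ and $\delta$ are at most $\gamma D^{-2}$, then $\psi'$ is within $C\delta$ in $\ell^1$ of a unimodular multiple of $\psi$ or of $\tilde\psi$.*

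Let $u_0$ vanish off $B$ and agree with $P$ at the four corners. On the rest of $B$ let it equal $\eta$, except that $u_0(1,1)=100\eta$. Put $f=|\mathcal A(\omega_0,u_0)|^2$.

**Lemma 5.2.** *The pairs that reproduce $f$ and $\mathbf c$ are exactly $(p_z\omega_0,\ e^{\mathrm i\theta}u_0/p_z)$, with $z$ a solution of (5.1). There is also an absolute constant $C_0$ such that, if a pair reproduces $\sqrt f$ and $\mathbf c$ with entrywise error $\delta\le D^{-C_0}$, then some $z\in\mathbb T^{s+1}$ satisfies every equation (5.1) within $D^{C_0}\delta$.*

The proofs are in Appendices E and F. For the complexity statements, numbers are given exactly, as rational combinations of powers of $e^{2\pi\mathrm i/M}$.

**Theorem 3.** *Fix $\kappa\ge4$, $L\ge\kappa+4$, $\varepsilon,\tau>0$ and rational $C_\omega,C_u\ge2$.*

1. *For every nonempty compact real algebraic set $V$, there are $D$ and noiseless data such that all zeros of $\Phi_{\rm II}$ lie on one raster orbit. Modulo the two global phases, they form a set homeomorphic to a finite disjoint union of copies of $V$.*
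2. *Given $D$, $f$, $\mathbf c^2$ and a zero of $\Phi_{\rm I}$, deciding whether $\min\Phi_{\rm II}=0$ is $\exists\mathbb R$-complete.*
3. *For some constant $C$, given the same input, it is NP-hard to distinguish $\min\Phi_{\rm II}=0$ from $\min\Phi_{\rm II}\ge D^{-C}$.*

*Proof.* The pair $(\omega_0,u_0)$ is a zero of $\Phi_{\rm I}$. It satisfies the amplitude bounds, as do the pairs in Lemma 5.2. For rational phase systems the construction takes polynomial time.

A connected planar linkage with edge lengths $\ell_e$ is a phase system. The unknowns are the edge directions, and each fundamental cycle gives an equation $|\sum\pm\ell_ez_e|=0$. The solutions modulo a common phase form the moduli space of the linkage. By [19, Theorem B], for every compact real algebraic set $V$ some such moduli space is Nash isomorphic to finitely many disjoint copies of $V$. Lemma 5.2 gives part 1.

Planar realizability of linkages with unit edges is $\exists\mathbb R$-complete [23]. Adding bridges makes a linkage connected without affecting realizability. This gives the hardness in part 2. Membership holds because the constraints are polynomial, and $e^{2\pi\mathrm i/M}$ is specified by $X^M=1$ together with a rational approximation.

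For part 3, take a connected graph on $\{0,\dots,s\}$ and impose $|z_n+z_{n'}|=1$ on each edge, scaled as in (5.1). A proper 3-coloring by cube roots of unity is a solution. Conversely, suppose the unscaled equations hold within $\delta$. Each edge ratio is then within $O(\delta)$ of $e^{\pm2\pi\mathrm i/3}$, so each $z_n/z_0$ is within $O(s\delta)$ of a cube root of unity. If $s\delta$ is below an absolute constant, rounding gives a proper coloring.

The second metric dominates the first, since $\log y\le2(\sqrt y-1)$, and the data are bounded by a power of $D$. Hence the entrywise amplitude error is at most $D^{O(1)}\Phi_{\rm II}^{1/4}$ when $\Phi_{\rm II}\le1$. Part 3 follows from Lemma 5.2 and the NP-completeness of 3-colorability [16]. ∎

Unless $\mathrm P=\mathrm{NP}$, therefore, no algorithm reaches $\Phi_{\rm II}\le\delta$ on all noiseless instances in time polynomial in the input size and $1/\delta$.

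## 6. Conclusions

Under Assumption 1, fitting a raster scan is locally easy, but using the probe's pattern to remove the periodic factor can be extremely slow. The worst-case rate exponent is $2^{-\Theta(D^2)}$ along multiples of $12$. The global problem is $\exists\mathbb R$-complete. Increasing $\kappa$ removes neither obstruction.

Apart from Remark 4.1, the lower bounds use designed probes and do not describe typical ones. We leave open the constant in $\Theta(D^2)$, the rate for small penalties, and hardness at constant relative accuracy.

## Appendix A. Proof of Lemma 2.1

Fix a nowhere vanishing $\omega$. *Generic* means outside the zero set of a nonzero real polynomial. The kernel of a matrix with polynomial entries has its least dimension at generic parameters. The tangent space of $\mathscr O$ has dimension $2D^2+1$ and lies in the kernel, so it suffices to find one image for which the kernel is no larger.

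A variation $\dot\psi$ of an exit wave $\psi=\omega\,\mathcal S_ju$ preserves its intensity to first order exactly when
$$\sum_{t\in\mathbb Z_M^2}\dot\psi(t+h)\overline{\psi(t)}+\psi(t+h)\overline{\dot\psi(t)}=0\qquad\text{for all }h\in\mathbb Z_M^2. \tag{A.1}$$
A generic image gives a generic exit wave in each frame. We call the sets $D\iota+\{0,\dots,D-1\}^2$ *cells*, and write $e_1,e_2$ for the unit vectors.

**Step 1: one frame.** If $\psi$ is a unit spike at $a$, then (A.1) reads $\dot\psi(a+h)=-\overline{\dot\psi(a-h)}$. Place the spike just outside a strip of width $D$, or at a corner of a $2D\times2D$ box. Since $M\ge4D$, the strip is disjoint from its reflection, and the box meets its reflection only at $a$. This gives two facts.

- **(a)** For generic $\psi$, no nonzero solution is supported in the first or last $D$ rows or columns of the window.
- **(b)** For generic $\psi$ supported in a given $2D\times2D$ box, the solutions supported in that box are $\mathrm i\mathbb R\psi$.

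**Step 2: nine frames with a known probe.** Let $\dot\omega=0$, and take the *cross* of frames $0,\pm e_i,\pm2e_i$, for $i=1,2$. We claim that for generic $u$ the solutions on the union of these windows are $\dot u\in\mathrm i\mathbb Ru$.

Replace $\bar u$ and $\overline{\dot u}$ by independent variables $v$ and $\dot v$. The system (A.1) is closed under conjugation, so at $v=\bar u$ the new complex nullity equals the old real nullity. A nonzero polynomial in $(u,v)$ does not vanish identically on $v=\bar u$. It therefore suffices to find one pair $(u,v)$ with complex nullity at most one.

Let $u$ be the indicator of the three pixels
$$a=(0,0),\qquad (M+2D-1,0),\qquad (0,M+2D-1),$$
and let $v$ be the indicator of
$$b=(M-D,M-D),\qquad (-D-1,0),\qquad (0,-D-1).$$
Nothing wraps around, because $L\ge\kappa+4$.

The frames $-e_i$ contain only the spike $a$, so $\dot v=0$ on them. The frames $e_i$ contain only $b$, so $\dot u=0$ on them. Each remaining frame contains one spike $a'$ of $u$ and one spike $b'$ of $v$. There $\dot u(x)$ is a nonzero multiple of $\dot v(x')$, where $x'$ is the pixel of the window congruent to $a'+b'-x$ modulo $M$.

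In frame $0$, $\dot u$ is now supported in the cell of $a$, and $\dot v$ in the cell of $b$. The reflection $x\mapsto b-x$ sends only $a$ from the first cell into the second. So frame $0$ leaves at most one parameter.

In frame $-2e_1$, the reflection preserves cell column $-1$, where $\dot v=0$, and exchanges cell columns $-2$ and $0$. It thus determines all unknowns in columns $-1$ and $-2$. In frame $2e_1$, it preserves column $\kappa$, where $\dot u=0$, and exchanges columns $\kappa+1$ and $\kappa-1$. The vertical frames are symmetric. This proves the claim.

By (a), the conclusion $\dot u=\mathrm i\theta u$ passes from a frame to each adjacent frame. It therefore holds on any connected family of frames containing a translate of the cross.

**Step 3: the unknown probe.** Take a generic $u$ and multiply it by $s>0$ on $B=\{0,\dots,2D-1\}^2$, obtaining $u_s$. Write $\dot\omega=\xi\omega$ and $\dot u=\upsilon u_s$. The equations for $(\xi,\upsilon)$ are polynomial in $s$. Keep the following ones and let $s\to\infty$:

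1. those of the frames $-\alpha$, for $\alpha\in\{0,\dots,\kappa-2\}^2$, divided by $s^2$;
2. those of the frames disjoint from $B$;
3. the equation of frame $0$ with $h=(2D,0)$, which has degree one in $s$, divided by $s$.

It suffices to show that the limit system has nullity $2D^2+1$. By (b), the first group gives
$$\xi(x+D\alpha)+\upsilon(x)=\mathrm i\theta_\alpha\qquad(x\in B),$$
with $\theta_\alpha$ real. If $x$ and $x+De_i$ lie in $B$, then $\xi(x+D\alpha+De_i)-\xi(x+D\alpha)$ is independent of $\alpha$. At $\alpha=0$ it equals $\mathrm i(\theta_{e_i}-\theta_0)$. Hence $\xi(t)=p(t)+\mathrm i\lambda\cdot t$, with $p\in\mathscr P$ and $\lambda\in\mathbb R^2$. Subtracting the solution $(p,-p)$, we may assume $p=0$.

Lift the image to $\mathbb Z^2$. On the frames of the second group, $\upsilon(x)+\mathrm i\lambda\cdot x$ solves the known-probe equations. These are the frames with $j_1$ or $j_2$ in $\{2,\dots,L-\kappa\}$ modulo $L$. They are connected, contain a cross, and cover the complement of $B+N\mathbb Z^2$. By Step 2, $\upsilon(x)+\mathrm i\lambda\cdot x$ equals a constant $\mathrm i\theta$ there. Periodicity of $\upsilon$ forces $\lambda=0$, and then $\upsilon=\mathrm i\theta_0$ on $B$.

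With $\psi=\omega\,\mathcal S_0u$, the third equation becomes
$$(\theta-\theta_0)\sum_{t\in B}\Big(\psi(t+h)\overline{\psi(t)}-\psi(t)\overline{\psi(t-h)}\Big)=0.$$
The sum is generically nonzero, so $\theta=\theta_0$. Only $p$ and $\theta$ remain free. ∎

## Appendix B. Proof of Lemma 3.1

At $|z|^2=f$, the Hessian of $z\mapsto\mathcal B(|z|^2,f)$ has tangential eigenvalues $0$. Its radial eigenvalues are $f/(f+\varepsilon)$ for the first metric and $2f/(f+\varepsilon)$ for the second. So the eigenvalues of $\nabla^2H(Z^\star)$ lie in $[0,1)$.

Near $Y^\star$, the $\omega$- and $u$-subproblems are uniformly strongly convex quadratics. Their unconstrained minimizers are analytic and satisfy the amplitude bounds.

The $Z$-subproblem minimizes $H(Z)+\frac12\|Z-V\|^2$ with $V$ near $Z^\star$. Since $H\ge0=H(Z^\star)$, every minimizer has $\|Z-V\|\le\|Z^\star-V\|$. The function is strongly convex in that region, so the minimizer is unique and analytic in $V$.

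In the first iteration the residual and multiplier vanish, so $\omega^1=\omega^0$ and $u^1=u^0$. Comparison with $Z^0$ gives $\|Z^1-Z^0\|^2\le2\Phi(\omega^0,u^0)$. By Taylor's formula,
$$E=\Phi+\tfrac12\Re\big\langle(I-\nabla^2H(Z'))(Z-\mathcal W),\,Z-\mathcal W\big\rangle$$
for some $Z'$ between $Z$ and $\mathcal W$. This proves (3.1).

Mark updated quantities by $+$, and put $\Delta=Z^+-Z$. The first two updates lower $\Upsilon$ by $\gtrsim\|\omega^+-\omega\|^2+\|u^+-u\|^2$. Up to $o(\|\Delta\|^2)$, the third lowers it by $\frac12\Re\langle(I+\nabla^2H(Z^\star))\Delta,\Delta\rangle$, and the fourth raises it by $\|\nabla^2H(Z^\star)\Delta\|^2$. Since $(1+h)/2>h^2$ on $[0,1)$,
$$E(Y)-E(\mathcal TY)\gtrsim\|\mathcal TY-Y\|^2.$$

Strong convexity gives
$$\|\omega^+-\omega\|\asymp\|\nabla_\omega E(Y)\|,\qquad \|u^+-u\|\asymp\|\nabla_uE(\omega^+,u,Z)\|.$$
The optimality condition for $Z^+$ is
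$$(Z^++\nabla H(Z^+))-(Z+\nabla H(Z))=\mathcal W^+-Z,$$
so $\|\Delta\|\asymp\|\mathcal W^+-Z\|$. Finally $\nabla_ZE=(I-\nabla^2H(Z))(Z-\mathcal W)$. Undoing the earlier block updates in these expressions changes them by at most a constant times the earlier steps. Taking the three blocks in order gives $\|\mathcal TY-Y\|\asymp\|\nabla E(Y)\|$, and (3.2) follows. ∎

## Appendix C. Proof of Lemma 4.1

**Removing the phases.** Rotating $\omega$ and $u$ by constant phases, and $Z$ accordingly, preserves $E$ and commutes with the iteration. Rotate each iterate so that $\omega(0)/\omega^\star(0)>0$ and $u(0)/u^\star(0)>0$. This is an analytic retraction onto an affine slice, and (3.1)–(3.2) persist there. We work on the slice, with $Y^\star$ as origin. By regularity and (3.1), the space $\mathscr K=\ker\nabla^2E(0)$ is isomorphic to $\ker Q'(1)/\mathrm i\mathbb R$.

**Part 1.** Let $p$ be the factor of the point of $\mathscr O$ nearest to $(\omega,u)$. By (2.1), the distance to that point is $\lesssim\sqrt{\Phi_{\rm II}}$, and hence so is $\|Q(p)\|$. The hypothesis and (3.1) give $E(Y)\gtrsim\|Y\|^{2\mu}$. Since $E$ decreases and $\mathcal T$ is continuous, orbits that start near $0$ stay near $0$.

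An analytic function with $E(0)=0$ satisfies $\|Y\|\,\|\nabla E(Y)\|\gtrsim|E(Y)|$ near $0$ [4]. Thus $\|\nabla E\|\gtrsim E^{1-1/(2\mu)}$, and (3.2) gives $E_{k+1}\le E_k-cE_k^{2-1/\mu}$. Consequently $E_k\lesssim k^{-\mu/(\mu-1)}$ and $\|Y^k\|\lesssim k^{-1/(2\mu-2)}$.

**Parts 2 and 3.** By the splitting lemma [17], there are smooth local coordinates $(y,w)$, with $y\in\mathscr K$, in which $E=\phi(y)+\|w\|^2$ and $\phi$ has zero second-order Taylor polynomial. The estimates (3.2) persist in these coordinates.

Since $\phi\ge0$, we have $\phi=O(\|y\|^4)$. In part 3, the curve $p_s$ gives a curve with nonzero velocity on which $E=O(s^{2\mu})$. On it $w=O(s^\mu)$, so $y$ has nonzero velocity. As $\dim\mathscr K=1$, it follows that $\phi=O(|y|^{2\mu})$.

Put $\nu=2$ in part 2 and $\nu=\mu$ in part 3. Then $\nabla\phi=O(\|y\|^{2\nu-1})$, and for some $\lambda<1$,
$$\|y^+-y\|\le C\|w\|+C\|y\|^{2\nu-1},\qquad \|w^+\|\le\lambda\|w\|+C\|y\|^{2\nu-1}. \tag{C.1}$$
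The first bound is immediate from (3.2). For the second, (3.2) gives
$$\|w^+\|^2\le(1-c)\|w\|^2+|\phi(y^+)-\phi(y)|.$$
The last term is at most $\|\nabla\phi(y)\|\|y^+-y\|+o(\|y^+-y\|^2)$, which is at most $\frac c2\|w\|^2+C'\|y\|^{4\nu-2}$.

By (C.1), $\mathcal T'(0)(y,w)=(y+A_1w,\,A_2w)$ with $\|A_2\|\le\lambda$. We now use the standard invariant cone argument. Fix $\lambda<\lambda_1<\lambda_2<1$, and let
$$\mathscr C=\{(y,w):\ y\ne0,\ \|w\|\le\gamma\|y\|\}.$$
Choose $\gamma$ small, and then a small ball about $0$. In that ball:

- If $Y-Y'\in\mathscr C$, then $\mathcal TY-\mathcal TY'\in\mathscr C$, and the $y$-component of the difference keeps at least $\lambda_2$ times its length.
- If $Y\notin\mathscr C$, then $\|w^+\|\le\lambda_1\|w\|$.

Call an orbit *fast* if it never enters $\mathscr C$. A fast orbit is $O(\lambda_1^k)$. So the initial points of two fast orbits cannot differ by an element of $\mathscr C$.

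Choose $p\in\ker Q'(1)\setminus\mathrm i\mathbb R$. By Lemma 3.1, the differential of the map from starts to $Y^1$ sends $(p\,\omega^\star,-p\,u^\star)$ to a nonzero vector of $\mathscr K$. Two distinct nearby starts on a line in this direction therefore have first iterates differing by an element of $\mathscr C$. Each such line thus contains at most one fast start. The fast starts form a Borel set, which is null by Fubini's theorem.

Every other orbit eventually stays in $\mathscr C$, by the first property with $Y'=0$. There $\varrho=\|y\|-C\|w\|/(1-\lambda)$ is comparable to $\|Y\|$, and (C.1) gives
$$\varrho^+\ge\varrho-C'\varrho^{2\nu-1}.$$
Hence $\varrho^{-(2\nu-2)}$ grows at most linearly, and $\|Y^k\|\gtrsim k^{-1/(2\nu-2)}$.

Finally, $\|w^+\|/\|y^+\|\le(\lambda/\lambda_2)\|w\|/\|y\|+o(1)$, so $E_k=o(\|Y^k\|^2)$. Since $\|Y^k\|\lesssim\mathrm{err}_k+\sqrt{E_k}$ by (3.1), the lower bound passes to $\mathrm{err}_k$. ∎

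## Appendix D. Proof of Lemma 4.2

Let $x$ be the coefficient vector of $p\,p^\star$. This is an invertible linear change of variables. By (2.2), the components of $Q$ are, up to nonzero constants, $|(\mathsf hx)(q)|^2-|(\mathsf hx^\star)(q)|^2$ for the fifteen filters.

The ordered pairs $(q,q+v)$ in $S$ with the relevant differences are as follows.

| Difference $v$ | Pairs |
|---|---|
| $(0,1)$ | $(\mathsf b_n,\mathsf c_n)$, $n<r$ |
| $(0,R+1)$ | $(\mathsf c_n,\mathsf a_n)$, $n<r$ |
| $(0,R+2)$ | $(\mathsf b_n,\mathsf a_n)$, $n\le r$ |
| $(1,-1)$ or $(1-R,2)$ | $(\mathsf c_n,\mathsf b_{n+1})$, $n<r$ |
| $(1,R+2)$ or $(1-R,R+5)$ | $(\mathsf b_n,\mathsf a_{n+1})$, $n<r$ |
| $(2R,1)$ | $(\mathsf b_r,\mathsf c_r)$ |

To check the table, note that $\mathsf c_r$ is at cyclic horizontal distance more than $R$ from all other sites, and that $\mathsf c_r+(2R,1)\notin S$. The other sites lie in $[0,R)\times[0,2R)$, and $R+5<2R$, so their differences can be computed in $\mathbb Z^2$. A vertical difference of at least $R$ leads from a $\mathsf b$- or $\mathsf c$-site to an $\mathsf a$-site. A vertical difference $\pm1$ or $2$ joins a $\mathsf b$-site and a $\mathsf c$-site. In each case the residue modulo $3$ fixes the two types, and the difference then fixes the indices.

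**Filters (F1)–(F3).** The equations (F1) fix the support and moduli of $x$. The equations (F2) then hold automatically, since each coset of $T$ contains one site. The equations (F3) fix $x(q)\overline{x(q+v)}$ for the pairs in the last three rows. So these filters cut out exactly the torus of vectors supported on $S$ with
$$\frac{x(\mathsf a_n)}{x^\star(\mathsf a_n)}=e^{\mathrm i\theta_{n-1}},\qquad \frac{x(\mathsf b_n)}{x^\star(\mathsf b_n)}=e^{\mathrm i\theta_n},\qquad \frac{x(\mathsf c_n)}{x^\star(\mathsf c_n)}=e^{\mathrm i\theta_{n+1}},\qquad \theta_{r+1}=\theta_r.$$

Their linearization at $x^\star$ cuts out its tangent space. Indeed, let $q\notin S$, and let $q_0$ be the site in $q+T$. Then (F2) gives
$$\Re\Big[\overline{x^\star(q_0)}\Big(\lambda\dot x(q)+\sum_{v\in T}\dot x(q+v)\Big)\Big]=0\qquad(\lambda=0,1,\mathrm i),$$
so $\dot x(q)=0$. On $S$, (F1) and (F3) fix the same moduli and relative phases to first order.

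**Filter (F4).** By the first three rows, an output of (F4) involves more than one site only at $q=\mathsf b_n$. Put $s_n=\theta_{n-1}-\theta_n$. On the torus the remaining equations are
$$\big|2e^{\mathrm is_n}+(1-\mathrm i)+(1+\mathrm i)e^{-\mathrm is_{n+1}}\big|^2-16=0\qquad(n<r), \tag{D.1}$$
$$\big|2e^{\mathrm is_r}+2\big|^2-16=0. \tag{D.2}$$
Equation (D.2) forces $s_r=0$ modulo $2\pi$. If $s_{n+1}=0$, then (D.1) has the same form and forces $s_n=0$. Hence $Q^{-1}(0)=\mathbb T$.

Near zero, the left side of (D.1) is
$$8s_{n+1}-2s_n^2-2(s_n+s_{n+1})^2$$
up to cubic terms. By the implicit function theorem, (D.1) is equivalent to an analytic relation $s_{n+1}=\frac12s_n^2+O(s_n^3)$.

All equations other than (D.2) therefore cut out, near $x^\star$, a surface $\Gamma$ parametrized by $s=s_1$ and the global phase. The kernel of their differential is its tangent plane, so their norm is comparable to $\operatorname{dist}(x,\Gamma)$. On $\Gamma$, the left side of (D.2) has size $s_r^2\asymp s^{2^r}$. With $s$ the parameter of the nearest point of $\Gamma$, this gives
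$$\|Q\|\gtrsim\operatorname{dist}(x,\Gamma)+s^{2^r}\gtrsim\operatorname{dist}(x,\mathbb Tx^\star)^{2^r}.$$
It also shows that $\dim\ker Q'(1)=2$. The curve $\theta_r=0$ in $\Gamma$ is the required $p_s$. ∎

## Appendix E. Proof of Lemma 5.1

All constants here are absolute. Put $\epsilon=\|\psi'\tilde\psi'-P\tilde P\|_1=O(\gamma D^{-2})$. Let $a,b,c,e$ be the values of $\psi'$ at $(0,0),(d,0),(0,d),(d,d)$, and let $\psi''$ be the rest of $\psi'$.

The autocorrelation at the lags $(d,d)$, $(d,-d)$ and $0$ gives
$$e\bar a=-1+O(\epsilon),\qquad b\bar c=1+O(\epsilon),\qquad \|\psi'\|_2^2=4+O(\epsilon).$$
It follows that
$$(|a|-|e|)^2+(|b|-|c|)^2+\|\psi''\|_2^2=O(\epsilon).$$
The lag $(d,0)$ then gives $b\bar a+e\bar c=O(\epsilon)$. Rotate $\psi'$ so that $a>0$. Up to $O(\sqrt\epsilon)$ we obtain $a=1$, $e=-1$ and $b=c=\pm1$. These are the corners of $P$ or of $-\tilde P$. Also $\|\psi''\|_1\le2D\|\psi''\|_2=O(\sqrt\gamma)$.

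After passing to the twin of $\psi'$ if necessary and rotating both functions, we may assume that $\psi(0),\psi'(0)>0$ and that both are within $O(\sqrt\gamma)$ of $P$ in $\ell^1$.

We claim that, for $\Delta$ on $B$ with $\Delta(0)$ real,
$$\|\Delta\tilde P+P\tilde\Delta\|_1\ge c_0\|\Delta\|_1. \tag{E.1}$$
This linear map preserves the decomposition by exponent classes $\pm x$ modulo $d$. Since $d$ is odd, $x\equiv-x$ only for $x\equiv0$. As a polynomial in $X_1,X_2$, $P$ is irreducible and does not divide $\tilde P$.

For $x\not\equiv0$, the class-$x$ part of the image is a monomial times $U\tilde P+VP$. Here $U$ and $V$ encode the parts of $\Delta$ in the classes $x$ and $-x$. They have degree at most one, and one of $X_1,X_2$ is absent from both. If $U\tilde P+VP=0$, then $P$ divides $U$, so $U=V=0$.

For $x\equiv0$, a kernel element is $\lambda P$ with $\Re\lambda=0$, and the condition on $\Delta(0)$ gives $\lambda=0$. So every block is injective. Only finitely many different blocks occur, independently of $D$, which proves (E.1).

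Take $\Delta=\psi'-\psi$. Then $\psi'\tilde\psi'-\psi\tilde\psi=\Delta\tilde\psi'+\psi\tilde\Delta$, and (E.1) gives $\delta\ge(c_0-O(\sqrt\gamma))\|\Delta\|_1$. For small $\gamma$ this proves the lemma. ∎

## Appendix F. Proof of Lemma 5.2

The listed pairs reproduce the data by (5.2). Conversely, let $(\omega,u)$ have entrywise error $\delta\le D^{-C_0}$. Write $\approx$ for equality up to $D^{O(1)}\delta$, with an absolute exponent. We use this relation a bounded number of times, and choose $C_0$ so large that all these errors are below $\eta^3$. When $\delta=0$ it is equality.

**Step 1: the probe does not vanish.** The entry of $\mathbf c/M$ at $0$ is $1$, and its other entries sum to $\frac14+O(\eta)$. Hence $\frac12\le|\omega|\le\frac32$. The form of $\mathbf c$ also gives
$$\omega\approx A_0+\chi_{(1,0)}A_1+\chi_{(0,1)}A_2,\qquad A_0,A_1,A_2\in\mathscr P,\quad |A_1|,|A_2|=O(\eta). \tag{F.1}$$
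The frames disjoint from $B$ have zero data and cover its complement. So $u\approx0$ off $B$.

**Step 2: the exit waves.** For $\alpha\in\{0,\dots,\kappa-2\}^2$ and $x\in B$, put
$$\psi_\alpha(x)=u_0(x)\omega_0(x+D\alpha),\qquad \psi'_\alpha(x)=u(x)\omega(x+D\alpha).$$
Since $M>2d$, the data of frame $-\alpha$ give $\psi'_\alpha\tilde\psi'_\alpha\approx\psi_\alpha\tilde\psi_\alpha$ as polynomials. Also $\|\psi_\alpha-P\|_1=O(D^{-3})$. By Lemma 5.1, there are $\lambda_\alpha\in\mathbb T$ with
$$\psi'_\alpha\approx\lambda_\alpha\psi_\alpha\qquad\text{or}\qquad\psi'_\alpha\approx\lambda_\alpha\tilde\psi_\alpha.$$
At the pixel $(1,1)$, these alternatives have moduli $100\eta(1+O(\eta))$ and $\eta(1+O(\eta))$. By Step 1, $|\psi'_\alpha(1,1)|$ varies with $\alpha$ by a factor of at most $3$. So the same alternative holds for all $\alpha$.

**Step 3: excluding the twin.** The product form of $\psi'_\alpha$ implies
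$$\psi'_0(x+De_1)\,\psi'_{2e_1}(x)=\psi'_{e_1}(x+De_1)\,\psi'_{e_1}(x).$$
In the twin case, taking moduli at $x=(D-1,d)$ gives
$$|\omega_0(0)\,\omega_0(3De_1)|\approx|\omega_0(De_1)\,\omega_0(2De_1)|.$$
But the logarithm of the ratio of these two numbers is
$$\eta\,\Re\big[\bar\varsigma(1-\zeta-\zeta^2+\zeta^3)\big]+O(\eta^2)=\eta|\varsigma|^2+O(\eta^2).$$
This is a contradiction, so the first alternative holds.

**Step 4: periodicity.** Rotate $u$ so that $\lambda_0=1$, and put $\varphi=\omega/\omega_0$. Since $|u_0|\ge\eta$ on $B$, we have $\varphi(x+D\alpha)\approx\lambda_\alpha\varphi(x)$ for $x\in B$. As in [11], the block phases then form a progression. Indeed, any two pixels $t,t+De_i$ of $\Omega$ lie in a common set $B+D\alpha$, so
$$\varphi(t+De_i)\approx\lambda_{e_i}\varphi(t).$$

Fix $i$ and write $\lambda=\lambda_{e_i}$. By (F.1), $\lambda=1+O(\eta)$. Evaluating $\omega=\varphi\,\omega_0$ at $t=nDe_i$ gives
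$$A+A'\zeta^n\approx\varphi(0)\big(G\lambda^n+G'(\lambda\zeta)^n\big)\qquad(n=0,1,2,3),$$
with constants $A,A',G,G'$, where $G=1+O(\eta)$. Combine these four relations using the coefficients of $(X-1)(X-\zeta)(X-\lambda\zeta)$. The result is
$$(\lambda-1)(\lambda-\zeta)\lambda(1-\zeta)\approx0,$$
so $\lambda\approx1$. Hence $\omega\approx p\,\omega_0$ for some $p\in\mathscr P$.

**Step 5: decoding.** By (2.2), the frequencies congruent to $0$ modulo $\kappa$ give $p\approx p_z$ for some $z\in\mathbb T^{s+1}$. The frequencies $(0,1)+\kappa(0,l)$ then give $|\sum_na_{ln}z_n|\approx b_l$. If $\delta=0$, then $z$ solves (5.1) and $\omega=p_z\omega_0$, and $\psi'_0=\psi_0$ gives $u=u_0/p_z$ up to the rotation made in Step 4. ∎
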